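# A Conservation Law for Risk in AI Supply Chains with Bayesian Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Safety requirements for foundation model providers are meant to make deployed systems safer. We ask whether they do once downstream firms adjust their own training. We study the linearized supply-chain game of Tsoy (2026), replacing its postulated learning curve by the excess log loss of a Bayesian learner with an arbitrary prior. Suppose that the downstream task obeys a smooth scaling law with exponent $\beta$, and that the upstream data are asymptotically easier to predict than the task. We prove that the effect of upstream training on deployed risk then integrates to zero over market sizes, as a limit outside a set of density zero. Hence such training, if it is informative at all, raises deployed risk in arbitrarily large markets. For countable prompt spaces and $\beta<1$, this covers every fixed finite list of prompts and every sample with lighter tails than the deployment distribution. For convex learning curves with positive curvature, we also characterize when upstream investment never backfires. Finally, under a scaling law with $\beta<1$, we show that $(1+\beta)^{1+1/\beta}$ is the sharp threshold for the multiplier on downstream penalties that offsets any upstream intervention in large markets.

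## 1 Introduction

A deployed AI system is typically trained for safety twice, first by the model provider and then by the firm that adapts the model. Regulating the provider is attractive because one intervention reaches every application. Tsoy (2026) gives this idea a game-theoretic basis. In that model, the provider may underinvest, and an upstream mandate never makes the deployed model less safe.

That conclusion is derived for a particular learning curve, in which upstream data are worth a fixed number of downstream examples. However, a provider's data may cover frequent failures and miss rare ones. Once the frequent failures are removed, each downstream example is less useful. The firm stops collecting earlier and leaves in place rare failures that it would otherwise have found. We determine when this response outweighs the direct benefit.

**Contributions.** We derive the learning curve from a general Bayesian learning problem and obtain the following results in the linearized game.

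First, we prove a conservation law (Theorem 5.1). Let $r_0(h)$ and $r_S(h)$ be the deployed risks without and with upstream data $S$, where $h$ is proportional to market size. Under a smooth scaling law and diminishing returns,

$$\int_0^\infty \big(r_0(h)-r_S(h)\big)\,dh=\lambda\kappa .$$

Here $\lambda$ is the price of a downstream example. The constant $\kappa$, assumed to exist and be finite, compares the information left in $S$ after extensive downstream training with that in one fresh example. When $\kappa=0$, the identity holds without diminishing returns, as a limit outside a set of density zero. Every reduction in risk is then offset by an increase at other market sizes. We show that $\kappa=0$ for lighter-tailed upstream data on a countable prompt space whenever $\beta<1$, for any prior and any label noise.

Second, we characterize backfiring at the margin (Theorem 5.5). Plot the loss on the provider's distribution against the downstream loss as downstream training proceeds. At a nondegenerate interior optimum, upstream investment changes deployed risk with the sign of this curve's second derivative. Tsoy's learning curve gives a straight line, which is the boundary case.

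Third, we derive consequences for regulation. In a standard Zipf model whose learning curve matches Tsoy's up to constant factors, upstream investment strictly raises the accident probability for as long as the firms invest (Theorem 6.2). For problems with scaling exponent $\beta<1$, the worst-case increase in large markets is a factor of exactly $1+\beta$. Offsetting it takes a penalty multiplier between $e$ and $4$ (Theorem 6.3).

## 2 Related Work

**Safety incentives in AI supply chains.** We take the market model from Tsoy (2026), whose learning curve is motivated by the transfer rates of Hanneke and Kpotufe (2019). Our results show that such rates do not determine the sign of a regulation's effect. Laufer et al. (2025) show, with quadratic costs, that a weak downstream standard can backfire by letting the provider invest less. In our results, risk rises because the provider invests more, and the costs come from a learning problem. Qian et al. (2026) study competition policy and compute subsidies in AI supply chains.

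**Offsetting behavior.** Peltzman (1975) argued that users offset mandated safety, and Wilde (1982) proposed complete offsetting as a behavioral hypothesis. Hoy and Polborn (2015) analyze offsetting in games with externalities. The local condition for more than complete offsetting is a form of the classical inferior-input condition (Bear, 1965). Our contribution is to derive complete offsetting across market sizes from properties of learning, and to identify the local condition with an observable curvature.

**Scaling laws and transfer.** Hernandez et al. (2021) measure pretraining by the fine-tuning data it saves, and find that this benefit can disappear when data are plentiful. Brandfonbrener et al. (2024) fit loss-to-loss curves and report both convex and concave ones. Our examples use the memorization model of Hutter (2021), the narrowed tails of Dohmatob et al. (2024), and a variant of the parity tasks of Michaud et al. (2023).

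**Information and learning curves.** Expressing Bayesian excess log loss through mutual information is standard (Haussler and Opper, 1997; Xu and Raginsky, 2022). We combine it with the envelope theorem (Milgrom and Segal, 2002). The main difficulty is that information controls only the area between two learning curves, whereas firms choose points on them and are drawn to any local dip.

## 3 Framework

We recall the game of Tsoy (2026).

**Objectives.** One provider licenses a model to $m$ symmetric firms in a market of size $M$. A firm that deploys a model with risk $r$ has unit cost $a+br$. A training example costs a firm $\lambda>0$ and the provider $\lambda_p>0$. All participants maximize expected profit.

**Actions.** The provider first chooses its amount of data $n\ge0$. Access fees are then set by Nash-in-Nash bargaining. Next, each firm chooses its amount of data $k\ge0$. Finally, the firms compete in quantities.

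**Reduced form.** Tsoy expands the Cournot profits to first order. A firm's gain from adoption, before the provider's markup, is then $A\delta-Abr-\lambda k$. Here $\delta>0$ is the model's cost advantage and $A$ is a positive constant times $M$. Bargaining gives the provider a fixed multiple of this gain. Neither step uses the form of the learning curve $R(n,k)$.

We call $h=Ab$ the firm's *stake*. The firms and the provider solve, respectively,

$$V_n(h)=\min_{k\ge0}\ \{hR(n,k)+\lambda k\},\tag{1}$$

$$\max_{n\ge 0}\ \{\omega\,(A\delta-V_n(h))-\lambda_pn\}.\tag{2}$$

The constant $\omega>0$ is proportional to the provider's bargaining power and does not depend on $M$ or $b$. We take (1) and (2) as the definition of the game. A *large market* means $M\to\infty$, and hence $h\to\infty$, with the other parameters fixed. Appendix B.1 treats exact Cournot profits and asymmetric firms.

## 4 Game-Theoretic Model

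Tsoy sets $R(n,k)=(k+(n+1)^\rho)^{-\beta}$ with $\rho\in(0,1)$. We call this the *additive law* and replace it as follows.

### 4.1 Safety-Related Elements

**Learning problem.** An unknown specification $\theta$ is drawn from an arbitrary prior. It assigns to each prompt a distribution over a finite set of $L$ labels. All spaces are standard Borel. A downstream example $Z=(X,Y)$ consists of an independent prompt $X\sim P$ and a label drawn according to $\theta$.

Examples arrive according to a unit-rate Poisson process, and $D_k$ denotes those that arrive by time $k$. Thus $k$ is the expected sample size and is a continuous choice.

The upstream data $S$ may be any random element that is independent of the downstream stream given $\theta$. The deployed model is the posterior predictive distribution. Its risk is its expected excess log loss on a fresh example,

$$R_S(k)=\mathsf H(Y\mid X,S,D_k)-\mathsf H(Y\mid X,\theta),$$

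where $\mathsf H$ denotes entropy. We write $R_0$ when there are no upstream data, and set $\Delta=R_0-R_S$. Both curves are smooth and nonincreasing, and $\Delta\ge0$. In particular, upstream data never hurt at a fixed $k$.

**Sampled upstream data.** When the provider chooses a quantity $n$, we let $S$ be a Poisson sample of mean size $n$ with prompts from a distribution $Q$. We write $R(n,k)$ for the risk, and $U(n,k)$ for the same model's excess log loss on a fresh prompt from $Q$. Subscripts $n$ and $k$ on $R$ and $U$ denote partial derivatives.

**Scaling law.** The task has a *smooth scaling law* with exponent $\beta>0$ if, for some $c>0$,

$$R_0(k)\to0\quad\text{and}\quad R_0''(k)\sim c\beta(\beta+1)k^{-\beta-2}\qquad(k\to\infty).\tag{3}$$

Integrating gives $-R_0'(k)\sim c\beta k^{-\beta-1}$ and $R_0(k)\sim ck^{-\beta}$. This condition involves only the curve without upstream data.

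**Residual information.** Define

$$J(k)=I(S;D_\infty\mid D_k),\qquad \kappa=\lim_{k\to\infty}\frac{J(k)}{R_0(k)},$$

when the limit exists. The numerator is the task-relevant information that $S$ still holds after downstream training. The denominator is the information about $\theta$ in one more downstream example. We call $S$ *informative* if $J(0)>0$ and *easy* if $\kappa=0$.

**Lemma 4.1.**

1. *We have $J(k)=\int_k^\infty\Delta(t)\,dt$. If $S$ is informative, then $\Delta(k)>0$ for every $k>0$.*
2. *For sampled upstream data, $R_n=U_k$. Moreover, for $n\ge n'\ge0$,*

$$\int_k^\infty\big(R(n',t)-R(n,t)\big)\,dt\le(n-n')\,U(0,k).\tag{4}$$

If $R_S(k)=R_0(k+d)$ and (3) holds, the first part gives $\kappa=d$. So $\kappa$ is the long-run worth of $S$ in downstream examples. The additive law builds in the assumption that this worth is positive.

### 4.2 Investment Problems and Outcomes

For general $S$, let $V_S(h)=\min_k\{hR_S(k)+\lambda k\}$. Let $k_S(h)$ be any minimizer, and let $r_S(h)=R_S(k_S(h))$ be the *deployed risk*. We write $k_0,r_0$ without upstream data and $r_n$ for sampled data.

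The function $V_S$ is concave and Lipschitz, vanishes at zero, and has supergradient $r_S$. Hence the deployed risk is unique at all but countably many stakes, and

$$G(H):=\int_0^H\big(r_0(h)-r_S(h)\big)\,dh=V_0(H)-V_S(H).\tag{5}$$

Evaluating each objective at the other's minimizer gives

$$h\Delta(k_0(h))\le G(h)\le h\Delta(k_S(h)).\tag{6}$$

We say that $S$ *backfires* at $h$ if $r_S(h)>r_0(h)$. It *backfires in arbitrarily large markets* if this happens on a set of positive measure in every half-line $[H,\infty)$.

## 5 Safety Investments

This section studies the firms' response to upstream training. Proofs are in Appendix A.

**The conservation law.** A set has density zero if its measure within $[0,H]$ is $o(H)$.

**Theorem 5.1.** *Assume the scaling law (3), and let $S$ be any upstream data for which $\kappa$ exists and is finite. Consider the statement*

$$\int_0^H\big(r_0(h)-r_S(h)\big)\,dh\ \longrightarrow\ \lambda\kappa\qquad(H\to\infty).\tag{7}$$

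1. *If $\kappa=0$, then (7) holds as $H\to\infty$ outside a set of density zero.*
2. *If $\Delta$ is eventually nonincreasing, then (7) holds.*
3. *If (7) fails, then $S$ backfires in arbitrarily large markets.*

The hypothesis of part 2 is a diminishing-returns condition: the base model's advantage shrinks as downstream training continues. Parts 1 and 3 assume nothing about the shape of $R_S$.

**Corollary 5.2.** *Assume (3). Every easy and informative $S$ backfires in arbitrarily large markets. More generally, if $\kappa$ is finite and $V_0(H)-V_S(H)>\lambda\kappa$ for some $H$, then $S$ backfires on a set of stakes above $H$ that has positive measure.*

**Which data are easy?** On a countable prompt space with $P(x)>0$ for all $x$, say that $Q$ has *lighter tails* than $P$ if $\{x:Q(x)>\varepsilon P(x)\}$ is finite for every $\varepsilon>0$.

**Proposition 5.3.** *Assume (3). Sampled upstream data are easy for every $n$ if*

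$$U(0,k)=o(R_0(k)).\tag{8}$$

*Suppose in addition that $\beta<1$ and that $P$ has full support on a countable prompt space. Then (8) holds whenever $Q$ has lighter tails than $P$. Also, independently drawn labels for any fixed finite list of prompts are easy.*

No condition is placed on how the learner generalizes between prompts. In particular, a regulator who knows the task and selects the prompts by hand still cannot write an informative finite list that avoids backfiring at all market sizes.

The convergence is not uniform over lists. For example, averaging over random lists drawn from $Q=P$ gives $R(n,k)=R_0(n+k)$ and $\kappa=n$.

**What upstream information buys.** Upstream data do lower the integral of squared risk, and by an exactly computable amount.

**Proposition 5.4.** *Under the hypotheses of Theorem 5.1(2), if $R_0$ and $R_S$ are convex, then*

$$\int_0^\infty\big(r_0(h)^2-r_S(h)^2\big)\,dh=2\lambda\,I(S;D_\infty).$$

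In this sense, easy data redistribute risk. They lower it in smaller markets, where it is high, and raise it in larger ones, where it is low.

**Backfiring at the margin.** For sampled data, define the *loss-to-loss curve* $F_n$ by

$$U(n,k)=F_n(R(n,k)).$$

It is well defined and smooth wherever $R_k<0$. The next result needs no scaling law.

**Theorem 5.5.** *Suppose that (1) has a unique minimizer $k>0$ at $(n,h)$, and that $R_{kk}(n,k)>0$. Then, with $r=r_n(h)$,*

$$-\frac{\partial V_n(h)}{\partial n}=\lambda F_n'(r),\qquad \frac{\partial r_n(h)}{\partial n}=\frac{(\lambda/h)^3}{R_{kk}(n,k)}\,F_n''(r).\tag{9}$$

*If $R_{kk}>0$ everywhere, then deployed risk is nonincreasing in $n$ at every stake if and only if every $F_n$ is concave.*

For a Bayesian learner, the marginal effect of retraining the base model can therefore be read from downstream training curves of the existing model. The same curvature governs downstream policy. When $F_n''>0$, a fine that lowers $r$ also lowers the provider's marginal return $\omega\lambda F_n'(r)$. Under the additive law, $F_n'=R_n/R_k$ does not depend on $k$, so both effects vanish.

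## 6 Effects of Regulation

**Upstream mandates.** Consider the requirement $n\ge n_0$. We call the two data sources *substitutes* if $R_{nk}\ge0$, as holds for the additive law.

**Theorem 6.1.** *Assume (3), (8), and that the sources are substitutes. Fix $n_0>0$ such that a sample of mean size $n_0$ is informative. In all sufficiently large markets, the provider chooses $n=0$ without regulation and $n=n_0$ under the mandate, and adoption is profitable in both cases. For all sufficiently large $H$, the equilibrium risks satisfy*

$$\int_H^\infty\big(r^{\mathrm{mandate}}(h)-r^{\mathrm{free}}(h)\big)\,dh=V_0(H)-V_{n_0}(H)>0.$$

So the mandate binds in every large market, and its net effect on risk across those markets is harmful.

**The same rates with the opposite conclusion.** Fix $\beta,\rho\in(0,1)$. In the *Zipf model*, the prompts are $j=1,2,\dots$, with

$$P_j\propto j^{-1/(1-\beta)},\qquad Q_j\propto P_j^{1/\rho}.$$

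Thus the provider samples the deployment distribution at temperature $\rho$. The safe responses are independent fair bits and are observed without noise. Only unseen prompts incur loss, so

$$R(n,k)=\log2\,\sum_jP_j\,e^{-kP_j-nQ_j}.\tag{10}$$

The accident probability is $R/(2\log2)$.

**Theorem 6.2.** *The Zipf model satisfies the hypotheses of Theorem 6.1, and $R(n,k)\asymp(k+(n+1)^\rho)^{-\beta}$ uniformly over $n,k\ge0$. At any stake at which the firms invest when $n=0$, there is $\bar n(h)>0$ such that they invest exactly when $n<\bar n(h)$. Deployed risk is strictly increasing in $n$ on $[0,\bar n(h)]$, and*

$$\lim_{h\to\infty}\frac{r_{\bar n(h)}(h)}{r_0(h)}=\frac{\Gamma(1+\rho\beta)}{\Gamma(1+\beta)}\left(\frac{\Gamma(2+\beta)}{\Gamma(1+\rho+\rho\beta)}\right)^{\beta/(1+\beta)}>1.$$

In this model, every mandate, provider subsidy, or shift in bargaining power that raises $n$ within $[0,\bar n(h)]$ increases the accident probability. For $\beta=\rho=1/2$, the increase reaches about 16% in large markets. Risk begins to fall only after downstream investment has stopped entirely.

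**Fines.** Multiplying the safety penalty $b$ by $\tau$, with $a$ fixed, multiplies the stake by $\tau$. We ask how large $\tau$ must be to offset any upstream intervention.

**Theorem 6.3.** *Under (3), for every $\tau\ge1$,*

$$\limsup_{h\to\infty}\ \sup_S\ \frac{r_S(\tau h)}{r_0(h)}\ \le\ (1+\beta)\,\tau^{-\beta/(1+\beta)}.$$

*For each $\beta\in(0,1)$, no smaller constant is valid for all learning problems with exponent $\beta$. This remains true for noiseless binary labels and upstream data that label a finite list of prompts.*

At $\tau=1$, the worst-case increase is a factor of $1+\beta$. The bound equals one at

$$\tau^*=(1+\beta)^{1+1/\beta}.$$

For $\beta\in(0,1)$, we have $e<\tau^*<4$. Every multiplier above $\tau^*$ prevents backfiring in all sufficiently large markets, and every multiplier below it fails for some problem. In particular, upstream training can cancel an $e$-fold increase in penalties, however small $\beta$ is.

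## 7 Conclusion

For Bayesian learners, the effect of upstream safety training depends on how much the provider's data still teach after downstream training. Under a smooth scaling law, informative data that are asymptotically easier than the task must raise deployed risk in some markets. A policy aimed at the provider should therefore consider which failures the data cover, or be paired with higher downstream penalties.

**Limitations.** The conservation law weights per-query risk uniformly over market sizes, and it is not a welfare statement. Since $G\ge0$, upstream data weakly reduce the firms' total costs, and they weakly reduce aggregate risk under any integrable nonincreasing weighting of market sizes. For a fixed easy dataset, the relative effect in a very large market is small. The constant-factor increases in Section 6 use datasets that grow with the market. Firms choose sample sizes before seeing labels. Finally, trained networks can forget and need not satisfy $R_n=U_k$.

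**Future directions.** It would be useful to measure $\kappa$ and $F_n''$ for real safety datasets, and to study firms that decide adaptively when to stop collecting data.

## Appendix A: Proofs

### A.1 Proof of Lemma 4.1

**Part 1.** Let $\iota_j=I(S;Z_{j+1}\mid Z_1,\dots,Z_j)$. The new prompt is independent of $S$ and of the earlier examples. So $\iota_j\in[0,\log L]$ is the reduction in log loss due to $S$ after exactly $j$ examples, and

$$\Delta(k)=e^{-k}\sum_{j\ge0}\iota_j\frac{k^j}{j!}.\tag{11}$$

Let $N_k$ be the number of arrivals by time $k$. We have $\int_k^\infty e^{-t}t^j/j!\,dt=\Pr(N_k\le j)$. Tonelli's theorem and the chain rule give

$$\int_k^\infty\Delta=\mathbb E\sum_{j\ge N_k}\iota_j=I(S;D_\infty\mid D_k).$$

If $J(0)>0$, then some $\iota_j$ is positive, and so is (11) for every $k>0$.

**Part 2.** Let $I_{i,j}\le(i+j)\log L$ be the mutual information between $\theta$ and a sample of $i$ upstream and $j$ downstream examples. Let $\mathcal I(n,k)$ be its average over independent Poisson counts with means $n$ and $k$. This is an entire function.

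By the chain rule, $I_{i,j+1}-I_{i,j}$ is the excess loss on $P$, and $I_{i+1,j}-I_{i,j}$ is the excess loss on $Q$. The derivative of a Poisson average is the average of the forward differences. Hence $R=\partial_k\mathcal I$ and $U=\partial_n\mathcal I$, which gives $R_n=U_k$.

Since $U$ is nonnegative and nonincreasing in both arguments, the left side of (4) equals

$$\int_{n'}^n\int_k^\infty-U_k(s,t)\,dt\,ds\le\int_{n'}^nU(s,k)\,ds\le(n-n')U(0,k).\qquad\square$$

### A.2 Proof of Theorem 5.1

Set $\bar k=\bar k(h)=(c\beta h/\lambda)^{1/(1+\beta)}$ and $\alpha=\beta/(1+\beta)$.

**Lemma A.1.** *Let $f$ be nonincreasing with $f(k)\sim ck^{-\beta}$. Then $\inf_k\{hf(k)+\lambda k\}\sim(1+1/\beta)\lambda\bar k$. Any $k(h)$ that attains the infimum up to a factor $1+o(1)$ satisfies $k(h)\sim\bar k$. Under (3), if $J(k)=O(k^{-\beta})$, then $R_S(k)\sim ck^{-\beta}$.*

*Proof.* The value at $\bar k$ is $(1+o(1))(1+1/\beta)\lambda\bar k=o(h)$. So a near-minimizer has $f(k(h))\to0$. As $f$ is positive and nonincreasing, $k(h)\to\infty$. With $z=k(h)/\bar k$, its value is therefore

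$$(1+o(1))\,\lambda\bar k\,(z^{-\beta}/\beta+z).$$

The last factor has its unique minimum at $z=1$ and diverges at $0$ and $\infty$. This proves the first two claims.

For the third, monotonicity gives $\Delta(t)\ge R_0((1+\varepsilon)k)-R_S(k)$ on $[k,(1+\varepsilon)k]$. Integrating over this interval yields

$$R_0(k)\ge R_S(k)\ge R_0((1+\varepsilon)k)-J(k)/(\varepsilon k).$$

Divide by $ck^{-\beta}$, let $k\to\infty$, and then let $\varepsilon\to0$. $\square$

Consequently, for every choice of minimizers and some $C_1>0$,

$$k_S(h)\sim k_0(h)\sim\bar k,\qquad r_0(h)\sim C_1h^{-\alpha},\qquad V_0(h)\sim(1+\beta)\,h\,r_0(h).\tag{12}$$

Since $R_0''>0$ eventually, every large $x$ is the unique minimizer $k_0(h)$ at the stake $h(x)=-\lambda/R_0'(x)$. By (3),

$$h(x)\asymp x^{1+\beta},\qquad h'(x)\asymp x^\beta,\qquad -r_0'(h)=\frac{R_0'(x)^2}{hR_0''(x)}\sim\alpha C_1h^{-\alpha-1}.\tag{13}$$

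Write $y(x)=k_S(h(x))$, so that $y(x)\sim x$.

The next lemma shows that a dip in the learning curve cannot be too narrow.

**Lemma A.2.** *For $k\ge4$, we have $\sqrt k\,\Delta(k)\le4\int_{k-2\sqrt k}^{k+2\sqrt k}\Delta$.*

*Proof.* Cauchy–Schwarz applied to (11) gives

$$\Delta(ke^t)\Delta(ke^{-t})\ge e^{-2k(\cosh t-1)}\Delta(k)^2.$$

For $0\le t\le k^{-1/2}$, we have $k(\cosh t-1)\le1$. Thus $\Delta(k)\le\frac e2\big(\Delta(ke^t)+\Delta(ke^{-t})\big)$. Integrate over these $t$ and substitute $u=ke^{\pm t}$. Every such $u$ satisfies $|u-k|\le2\sqrt k$ and $u\ge k/e$. The claim follows because $e^2/2<4$. $\square$

**Part 1.** Fix $\eta>0$ and let $B_K=\{x\in[K,2K]:G(h(x))>\eta\}$, with $K$ large. The positive constants $c_i$ below may depend on $\eta$, but not on $K$ or $x$.

Take $x\in B_K$, and put $h=h(x)$ and $y=y(x)\in[K/2,3K]$. We have

$$G(h)=h\Delta(y)-\big[hR_0(y)+\lambda y-V_0(h)\big].$$

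As a function of $y$, the bracket and its derivative vanish at $x$. Its second derivative is $hR_0''\asymp1/K$ on $[K/2,3K]$. With $\ell=|y-x|+4\sqrt K$, Taylor's theorem and the AM–GM inequality give

$$h\Delta(y)\ge\eta+c_1\frac{(y-x)^2}{K}\ge c_2\frac{\ell}{\sqrt K}.$$

The interval $T_x=[x-\ell,x+\ell]$ contains $[y-2\sqrt y,y+2\sqrt y]$. It lies in $[K/2,\infty)$, because $\ell=o(K)$ uniformly in $x$. Lemma A.2 and (13) yield

$$\int_{T_x}\Delta\ge c_3K^{-1-\beta}|T_x|.$$

By the Vitali covering lemma, there is a disjoint subfamily of these intervals whose fivefold enlargements cover $B_K$. Therefore

$$|B_K|\le5c_3^{-1}K^{1+\beta}J(K/2)=o(K),$$

where the last step uses $\kappa=0$.

By (13), the corresponding stakes have measure $o(h(K))$. Summing over dyadic $K$ shows that $\{G>\eta\}$ has density zero.

Now choose $H_j\uparrow\infty$ such that $\{G>1/j\}$ has measure at most $H/j$ in $[0,H]$ for all $H\ge H_j$. The set $\bigcup_j\big(\{G>1/j\}\cap[H_j,H_{j+1})\big)$ has density zero. Since $G\ge0$, we have $G\to0$ outside it.

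**Part 2.** We use the monotone density argument (Bingham et al., 1987). For $0<\varepsilon<1$ and large $k$,

$$\frac{J(k)-J((1+\varepsilon)k)}{\varepsilon k}\le\Delta(k)\le\frac{J((1-\varepsilon)k)-J(k)}{\varepsilon k}.$$

Since $k^\beta J(k)\to c\kappa$, letting $k\to\infty$ and then $\varepsilon\to0$ gives $k^{\beta+1}\Delta(k)\to c\beta\kappa$. Thus

$$h\Delta(k(h))\to\lambda\kappa\quad\text{whenever }k(h)\sim\bar k.\tag{14}$$

Now apply (6) and (12).

**Part 3.** Suppose that $r_S\le r_0$ at almost every sufficiently large stake. Then $G$ is eventually nondecreasing, with a limit $G_\infty\in[0,\infty]$. We show that $G_\infty=\lambda\kappa$.

By (6), $\lambda\Delta(x)\le G_\infty|R_0'(x)|$ for large $x$. Integrating gives $\lambda\kappa\le G_\infty$.

For the reverse inequality, we bound the area between the curves from below. For almost every large $x$, we have $R_S(y(x))\le R_0(x)$. So the horizontal segment at height $R_0(x)$ over $y(x)\le t\le x$ lies between the graphs of $R_S$ and $R_0$. Fix $0<\varepsilon<1$. Since $y(x)\sim x$, for large $K$ we get

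$$J((1-\varepsilon)K)\ge\int_K^\infty(x-y(x))_+\,|R_0'(x)|\,dx.$$

By (5), $\lambda(x-y(x))=G(h)-hG'(h)$ almost everywhere, where $h=h(x)$. Set $u(h)=(G-hG')_+/h^2$ and $H=h(K)$. Changing variables and using (13) gives

$$\lambda J((1-\varepsilon)K)\ge(1-o(1))\,\alpha C_1\int_H^\infty h^{1-\alpha}u(h)\,dh.\tag{15}$$

We have $u\ge-(G/h)'$ and $G(h)/h\le V_0(h)/h\to0$. Hence $\int_s^\infty u\ge G(s)/s\ge G(H)/s$ for $s\ge H$. By Tonelli's theorem,

$$\int_H^\infty h^{1-\alpha}u\,dh=H^{1-\alpha}\int_H^\infty u+(1-\alpha)\int_H^\infty s^{-\alpha}\Big(\int_s^\infty u\Big)ds\ \ge\ \frac{G(H)H^{-\alpha}}{\alpha}.$$

Since $C_1H^{-\alpha}\sim R_0(K)$, inequality (15) gives $\lambda\kappa(1-\varepsilon)^{-\beta}\ge G_\infty$. Let $\varepsilon\to0$. $\square$

### A.3 Proof of Corollary 5.2

Suppose that $G(H)>\lambda\kappa$ and that $r_S\le r_0$ almost everywhere above $H$. Then $G$ is nondecreasing on $[H,\infty)$. By Theorem 5.1(3), it converges to $\lambda\kappa$, a contradiction. This proves the second claim.

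If $S$ is informative, then (6) and Lemma 4.1 give $G(H)>0$ for every large $H$. With $\kappa=0$, the first claim follows. $\square$

### A.4 Proof of Proposition 5.3

The first claim follows from (4) with $n'=0$.

For the others, let $\ell_k(x)$ be the expected excess log loss at prompt $x$ given $D_k$. The Bayes predictor does at least as well as the add-one estimator that uses only the labels observed at $x$. We recall the standard bound for that estimator.

Given $N$ labels from a distribution $\pi$, with counts $N_y$, set $\hat\pi_y=(N_y+1)/(N+L)$. For $\pi_y>0$, we have $\mathbb E[1/(N_y+1)]\le1/((N+1)\pi_y)$. Hence

$$\mathbb E\,\mathrm{KL}(\pi\|\hat\pi)\le\mathbb E\sum_y\frac{\pi_y^2}{\hat\pi_y}-1\le\frac{L-1}{N+1}.$$

Averaging over $N\sim\mathrm{Poisson}(kP(x))$ gives $\ell_k(x)\le(L-1)/(kP(x))$.

If $Q$ has lighter tails, split the prompts according to whether $Q(x)\le\varepsilon P(x)$. Only finitely many fail this inequality, so

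$$U(0,k)=\sum_xQ(x)\ell_k(x)\le\varepsilon R_0(k)+O_\varepsilon(1/k).$$

Since $\beta<1$ and $\varepsilon$ is arbitrary, (8) follows.

For labels at fixed prompts $x_1,\dots,x_n$, conditional independence given $\theta$ gives

$$J(k)\le I(S;\theta\mid D_k)\le\sum_i\ell_k(x_i)=O(1/k)=o(R_0(k)).\qquad\square$$

### A.5 Proof of Proposition 5.4

Define

$$W_S(h)=\min_k\Big\{hR_S(k)^2+2\lambda\int_0^kR_S\Big\},$$

and define $W_0$ likewise. The derivative of this objective is $2R_S(k)(hR_S'(k)+\lambda)$. By convexity of $R_S$, the objective is minimized at $k_S(h)$. The argument for (5) therefore gives $W_S(H)=\int_0^Hr_S^2$.

As in (6), $W_0(H)-W_S(H)$ lies between the values of

$$H\Delta(k)\big(R_0(k)+R_S(k)\big)+2\lambda\int_0^k\Delta$$

at $k_0(H)$ and $k_S(H)$. At both points, the first term tends to zero by (14), and the second tends to $2\lambda J(0)$. $\square$

### A.6 Proof of Theorem 5.5

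All minimizers lie in $[0,h\log L/\lambda]$. By uniqueness, the minimizers for nearby $n$ are close to $k$. They therefore follow the smooth solution of $hR_k=-\lambda$, which has $dk/dn=-R_{kn}/R_{kk}$. Derivatives at $n=0$ are one-sided.

Lemma 4.1 gives $R_n=U_k=F_n'R_k$, and so $R_{kn}=F_n''R_k^2+F_n'R_{kk}$. It follows that

$$\frac{\partial V_n}{\partial n}=hR_n=-\lambda F_n',\qquad\frac{\partial r_n}{\partial n}=R_n-\frac{R_kR_{kn}}{R_{kk}}=-\frac{F_n''R_k^3}{R_{kk}}.$$

This is (9).

Now suppose that $R_{kk}>0$ everywhere. Then $R_k<0$, and each $k>0$ is the unique minimizer at the stake $-\lambda/R_k(n,k)$. So (9) shows that concavity is necessary.

Conversely, suppose that every $F_n$ is concave, and fix $h$ and $n<n'$. The minimizer is continuous in the upstream quantity. If it is positive throughout $[n,n']$, then (9) gives $r_n\ge r_{n'}$. Otherwise, let $n_1$ be the first point of this interval at which it is zero. Then

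$$r_n\ge r_{n_1}=R(n_1,0)\ge R(n',0)\ge r_{n'}.\qquad\square$$

### A.7 Proof of Theorem 6.1

Let $\xi(k)=2U(0,k/2)/k$, which is $o(k^{-\beta-1})$ by (8). For $n\ge n'$, the difference $R(n',k)-R(n,k)$ is nonnegative and nonincreasing in $k$. Averaging it over $[k/2,k]$ and using (4) gives

$$R(n',k)-R(n,k)\le(n-n')\,\xi(k).\tag{16}$$

Let $n$ maximize (2) subject to $n\ge n_0$, where we now also allow $n_0=0$. A maximizer exists because $V_n$ is bounded and continuous in $n$. Optimality gives

$$\lambda_p(n-n_0)\le\omega(V_{n_0}-V_n).\tag{17}$$

The right side is at most $\omega V_0$, so $n=O(\bar k)$.

Fix $\varepsilon>0$ with $\varepsilon^{-\beta}>1+\beta$. For $k\le\varepsilon\bar k$ and large $h$, inequality (16) yields

$$hR(n,k)\ge hR_0(\varepsilon\bar k)-nh\,\xi(\varepsilon\bar k)=(\varepsilon^{-\beta}+o(1))\frac{\lambda\bar k}\beta>V_0\ge V_n.$$

So the firms respond to $n$ with some $k>\varepsilon\bar k$. Evaluating (16) there gives

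$$V_{n_0}-V_n\le(n-n_0)\sup_{k\ge\varepsilon\bar k}h\,\xi(k)=(n-n_0)\cdot o(1).$$

Together with (17), this forces $n=n_0$ for large $h$.

Adoption is profitable because $A\delta=h\delta/b$, while $V_{n_0}=o(h)$. Finally, Proposition 5.3 and Theorem 5.1(2) give $G(\infty)=0$ for the sample of mean size $n_0$. The integral in the statement thus equals $G(H)$, which is positive by (6) and Lemma 4.1. $\square$

### A.8 Proof of Theorem 6.2

**A summation formula.** Let $s\ge1$, and let $g$ be almost everywhere continuous with $|u^sg(u)|\le C\min(u,1)$. As $t\to\infty$,

$$t^{s+\beta-1}\sum_jP_j^s\,g(tP_j)\ \to\ C_0\int_0^\infty u^{s+\beta-2}g(u)\,du,\qquad C_0=(1-\beta)P_1^{1-\beta}.\tag{18}$$

To see this, put $f(u)=u^sg(u)$ and $\Lambda=(tP_1)^{1-\beta}$. Then $\Lambda^{-1}\sum_jf(tP_j)$ is a right-endpoint Riemann sum for $\int_0^\infty f(v^{-1/(1-\beta)})\,dv$. The corresponding step functions are dominated by the integrable function $C\min(1,v^{-1/(1-\beta)})$. Dominated convergence and the substitution $u=v^{-1/(1-\beta)}$ give (18).

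**Hypotheses and rates.** Formula (18) with $s=3$ and $g(u)=e^{-u}$ gives (3). Condition (8) follows from Proposition 5.3. By (10), $R_{nk}>0$, and every sample with $n>0$ is informative.

Write $Q_j=C_QP_j^{1/\rho}$, where $C_Q\ge1$. Since $z^{1/\rho}\ge z-1$ for $z\ge0$, we have $nQ_j\ge n^\rho P_j-1$. Thus $R(n,k)\le eR_0(k+n^\rho)$.

For the lower bound, let $t=1+k+n^\rho$. The prompts with $P_j\le1/t$ have total mass of order $t^{-\beta}$, and they satisfy $kP_j+nQ_j\le1+C_Q$. Hence $R(n,k)\asymp t^{-\beta}$, and $t\asymp k+(n+1)^\rho$.

**Monotonicity.** Since $R_{kk}>0$, the firms invest exactly when $-R_k(n,0)>\lambda/h$. The left side decreases strictly to zero in $n$, which defines $\bar n(h)$.

Let $\mu$ be the probability distribution on prompts proportional to $P_j^2e^{-kP_j-nQ_j}$. Then

$$F_n'(R(n,k))=\frac{R_n}{R_k}=\mathbb E_\mu\Big[\frac{Q_j}{P_j}\Big],\qquad\partial_k\,\mathbb E_\mu\Big[\frac{Q_j}{P_j}\Big]=-\mathrm{Cov}_\mu\Big(P_j,\frac{Q_j}{P_j}\Big)<0.$$

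The inequality holds because $Q_j/P_j$ is strictly increasing in $P_j$. As $R_k<0$, we get $F_n''>0$. Now (9) and continuity show that $r_n$ is strictly increasing on $[0,\bar n]$.

**The limit.** Define $N$ by $\bar nQ_j=(NP_j)^{1/\rho}$. Both $N$ and $k_0$ tend to infinity with $h$. We apply (18), using

$$\int_0^\infty u^{z-1}e^{-u^{1/\rho}}du=\Gamma(1+\rho z)/z\qquad(z>0).$$

With $s=2$, the equality $R_k(0,k_0)=R_k(\bar n,0)=-\lambda/h$ gives

$$(k_0/N)^{1+\beta}\to\Gamma(2+\beta)/\Gamma(1+\rho+\rho\beta).$$

With $s=1$, we get $r_{\bar n}/r_0\sim(k_0/N)^\beta\,\Gamma(1+\rho\beta)/\Gamma(1+\beta)$. This proves the formula.

The logarithm of the limit is $\beta(1-\rho)$ times the difference between the secant slopes of $\log\Gamma(1+z)$ on $[\rho(1+\beta),1+\beta]$ and on $[\rho\beta,\beta]$. It is positive by strict convexity. $\square$

### A.9 Proof of Theorem 6.3

By (12), $r_0(\tau h)/r_0(h)\to\tau^{-\beta/(1+\beta)}$. It therefore suffices to treat $\tau=1$.

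**Upper bound.** For every $S$, we have $hr_S(h)\le V_S(h)\le V_0(h)\sim(1+\beta)hr_0(h)$.

**Construction.** A prompt is a pair $(j,v)$. The topic $j$ has the Zipf probabilities $P_j$, and $v$ is uniform on $\mathbb F_2^d$. The label is $\langle\theta_j,v\rangle$, where the $\theta_j$ are independent and uniform on $\mathbb F_2^d$. The label is known if $v$ lies in the span of the vectors seen in its topic. Otherwise it is a fair bit.

Let $T$ be the time at which a fresh uniform vector enters the span of a unit-rate Poisson stream of uniform vectors. With $g(t)=\Pr(T>t)$,

$$R_0(k)=\log2\,\sum_jP_j\,g(kP_j).$$

Let $\nu$ be the number of vectors needed. Counting the size of a span gives $\Pr(\nu\le d-i)\le2^{-i}$. A union bound over hyperplanes gives $\Pr(\nu>d+i)\le2^{-i}$. Since $T$ is a sum of $\nu$ independent unit exponentials, $T/d\to1$ in $L^1$ as $d\to\infty$.

For fixed $d$, the functions $g,g',g''$ are Poisson averages of sequences that are $O(2^{-i})$, so they are $O(e^{-t/2})$. Formula (18) with $s=3$ and two integrations by parts give (3). The constant is $c=C_2\,\mathbb ET^\beta$, where $C_2=C_0\log2/\beta$.

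**Lower bound.** Given $N>0$, let $S$ label a basis in each of the finitely many topics with $P_j>d/N$. Fix $0<\varepsilon<1/4$. By (18),

$$R_S(0)\le\log2\sum_{P_j\le d/N}P_j\ \sim\ C_2\,d^\beta N^{-\beta}.$$

For $k\ge(1+\varepsilon)N$, we also have

$$R_S(k)\ge\log2\sum_{kP_j\le(1+\varepsilon)d}P_j\,g(kP_j)\ \sim\ C_2\,\mathbb E\big[\min(T,(1+\varepsilon)d)^\beta\big]\,k^{-\beta}.$$

The middle expression here does not depend on $N$. Since $T/d\to1$ in $L^1$, we can fix $d$ so that, for all large $N$,

$$R_S(0)\le(1+\varepsilon)R_0(N),\qquad R_S(k)\ge(1-\varepsilon)R_0(k)\quad\text{for all }k\ge(1+\varepsilon)N.$$

For large $h$, choose $N$ with $(1+\varepsilon)hR_0(N)=(1-2\varepsilon)V_0(h)$. Then $N\to\infty$, because $V_0(h)=o(h)$.

Investing nothing costs at most $(1-2\varepsilon)V_0(h)$. Any $k\ge(1+\varepsilon)N$ costs at least $(1-\varepsilon)V_0(h)$. Hence $k_S(h)<(1+\varepsilon)N$, and

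$$r_S(h)\ge(1-\varepsilon)R_0((1+\varepsilon)N)\sim\frac{(1-\varepsilon)(1-2\varepsilon)}{(1+\varepsilon)^{1+\beta}}\,(1+\beta)\,r_0(h).$$

Since $\varepsilon$ is arbitrary, the constant cannot be lowered. $\square$

## Appendix B: Extensions

### B.1 Exact Competition and Asymmetric Firms

Consider the firms' investment stage under subscription fees, after all firms have adopted. Firm $i$ has its own learning problem, data price $\lambda_i$, and effective unit cost $c_i=a_i+b_ir_i$ with $b_i>0$. Let $\gamma\in(0,1)$ be the substitutability of the goods, and let

$$E=\big((2-\gamma)I+\gamma\mathbf1\mathbf1^\top\big)^{-1}.$$

Denote the common diagonal entry of $E$ by $e_0>0$. When positive, the Cournot quantities are $q=E(\mathbf1-c)$, and firm $i$ earns $Mq_i^2-\lambda_ik_i$ less a fixed fee (Tsoy, 2026, Lemma 4.1).

Set $\Psi(r)=q^\top E^{-1}q$. This is operating profit plus twice consumer surplus, per consumer. We have $\partial\Psi/\partial r_i=-2b_iq_i$ and $\partial q_i^2/\partial r_i=-2e_0b_iq_i$. So $Me_0\Psi-\sum_i\lambda_ik_i$ is an exact potential (Monderer and Shapley, 1996), and its maximizers are pure Nash equilibria. Let $\Psi_S(M)$ and $\Psi_0(M)$ be the values of $\Psi$ at such maximizers, with and without $S$.

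**Proposition B.1.** *Suppose that all quantities are positive on the box $\prod_i[0,R_{i,0}(0)]$ of risks. Suppose also that each firm's problem satisfies the hypotheses of Theorem 5.1(2), with constant $\kappa_i$. Then*

$$\int_0^\infty\big(\Psi_S(M)-\Psi_0(M)\big)\,dM=\frac1{e_0}\sum_i\lambda_i\kappa_i.$$

*If $S$ is easy for every firm and informative for at least one, then in arbitrarily large markets it raises some firm's risk at these equilibria.*

*Proof.* Let $\Phi(r)=e_0(\Psi(0)-\Psi(r))$. Its partial derivatives $2e_0b_iq_i(r)$ are continuous and positive on the box. Write $R_S(k)$ for the vector of risks, and set

$$W_S(M)=\min_k\Big\{M\Phi(R_S(k))+\sum_i\lambda_ik_i\Big\}.$$

As in (5), $W_0(M)-W_S(M)=e_0\int_0^M(\Psi_S-\Psi_0)$.

Evaluating at fixed large $k$ shows that $W_S(M)=o(M)$. So all the optimal risks tend to zero. Let $h_i=2e_0b_iq_i(0)M$, and fix the other firms at their optima. Up to an additive constant, the objective in $k_i$ is $(1+o(1))h_iR_{i,S}(k_i)+\lambda_ik_i$, both at the optimum and at $\bar k_i(h_i)$. Lemma A.1 gives $k_i\sim\bar k_i(h_i)$. The same holds without $S$.

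As in (6), $W_0-W_S$ lies between the values of $M[\Phi(R_0(k))-\Phi(R_S(k))]$ at the two minimizers. By the mean value theorem, each value is $\sum_i(1+o(1))h_i\Delta_i(k_i)$. By (14), each tends to $\sum_i\lambda_i\kappa_i$.

Under the last hypothesis, $W_0-W_S$ is eventually positive and tends to zero. Hence $\Psi_S<\Psi_0$ in arbitrarily large markets. Since $\Psi$ decreases in each risk, some firm's risk is higher there. $\square$

### B.2 Other Losses

With noiseless labels, the conservation law also holds for the accident probability itself.

**Proposition B.2.** *Suppose that labels are noiseless, $P$ has full support on a countable prompt space, and $Q$ has lighter tails. Let $R(n,k)$ be the Bayes excess risk for any loss with values in $[0,1]$, and assume (3) with any $\beta>0$. Then $\int_0^H(r_0-r_n)\,dh\to0$ as $H\to\infty$, for every $n$.*

*Proof.* Let $\mathcal X_\varepsilon=\{x:Q(x)>\varepsilon P(x)\}$, which is finite. A learner given $D_{k+\varepsilon n}$ and the labels on $\mathcal X_\varepsilon$ can simulate the upstream sample together with $D_k$. It generates the upstream examples in $\mathcal X_\varepsilon$ directly. It obtains the others by keeping each arrival $x\notin\mathcal X_\varepsilon$ after time $k$ with probability $Q(x)/(\varepsilon P(x))$.

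The labels on $\mathcal X_\varepsilon$ already appear in $D_k$, except with probability at most $\sum_{x\in\mathcal X_\varepsilon}e^{-kP(x)}$. Therefore

$$\Delta(k)\le R_0(k)-R_0(k+\varepsilon n)+\sum_{x\in\mathcal X_\varepsilon}e^{-kP(x)}=(\varepsilon n+o(1))\,|R_0'(k)|.$$

Since $\varepsilon$ is arbitrary, $\Delta(k)=o(k^{-\beta-1})$. Lemma A.1 then gives $k_S(h)\sim\bar k$. Relations (5) and (6) hold for any loss, and they give $G(h)\to0$. $\square$
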